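\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathbb G_n}
\newcommand{\Qn}{\mathbb Q_n}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Sharp Error Probabilities and Minimax Risk\\ for Tests of Separate Parametric Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Liu and Ying showed that, for two separate parametric families, the maximal error probabilities of the generalized likelihood ratio test and the minimax risk are all $e^{-n\rho+o(n)}$, where $\rho$ is the smallest pairwise Chernoff index. We identify the factor hidden in the $o(n)$ term. The minimax risk is found up to a bounded factor for arbitrary compact parameter sets, with no uniqueness or nondegeneracy condition on the least favorable pair. The same is done for the errors of the likelihood ratio test in analytic models; they can exceed the minimax risk by a power of $n$. At a unique nondegenerate least favorable pair we obtain the exact minimax constant, least favorable priors, which are Gaussian, and a test attaining the constant. Outside an explicit degenerate case, no choice of threshold lets the likelihood ratio test attain it.
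\end{abstract}

\section{Introduction}

The problem of choosing between two parametric models, neither of which approximates the other, goes back to Cox \cite{Cox61,Cox62}. One observes an i.i.d.\ sample $X_1,\dots,X_n$, with density $f$ relative to a $\sigma$-finite measure $\mu$, and tests
$$H_0: f\in\{g_\theta:\theta\in\Theta\subset R^{d_g}\}\quad\text{against}\quad H_1:f\in\{h_\gamma:\gamma\in\Gamma\subset R^{d_h}\}.$$
We write $f^n=\prod_{k=1}^nf(X_k)$. The generalized likelihood ratio is $LR_n=\sup_\gamma h_\gamma^n/\sup_\theta g_\theta^n$. At threshold $e^x$ its maximal error probabilities are
$$\alpha_n(x)=\sup_\theta P_{g_\theta}(LR_n>e^x),\qquad \beta_n(x)=\sup_\gamma P_{h_\gamma}(LR_n\le e^x),$$
and we put $\alpha_n=\alpha_n(0)$, $\beta_n=\beta_n(0)$. The minimax risk $R_n$ is the infimum, over all randomized tests, of the larger of the two maximal error probabilities.

For simple hypotheses, Chernoff \cite{Ch} found the exponential rate of these quantities, and the theorem of Bahadur and Ranga Rao \cite{BR} supplies the prefactor. For separate compact families, the main theorem of Li, Liu and Ying \cite{LLY} gives
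\begin{equation}\label{LLY}
\log\alpha_n\sim\log\beta_n\sim\log R_n\sim-n\rho,\qquad \rho=\min_{\theta,\gamma}\rho_{\theta\gamma},
\end{equation}
where $\rho_{\theta\gamma}$ is the Chernoff index of $(g_\theta,h_\gamma)$. On this scale the problem reduces to one least favorable pair, and the likelihood ratio test is minimax. Puhalskii and Spokoiny \cite{PS} give a general decision theory on the same scale. Mosonyi, Szil\'agyi and Weiner \cite{MSW} show that the reduction to a pair can fail in infinite dimensions.

Finer results are known in several settings. Kallenberg \cite{Ka} proved that, in typical problems in exponential families, the Chernoff deficiency of the likelihood ratio test is $O(\log n)$. Strong large deviations for a simple null are given by Huang and Moulin \cite{HM} for finitely many alternatives, and by Moulin and Johnstone \cite{MJ} for an exponential family. Vera-Sig\"uenza and Esposito \cite{VE} recently found the polynomial order of the optimal type II error under an exponential type I constraint, for two \emph{convex} classes on a finite alphabet. They do not identify the constant. Borovkov and Mogul'skii \cite{BM} also study exact large deviations for likelihood ratio and Bayes tests. We have not had access to their monograph, and we claim no priority for the interior-point case of Theorem \ref{ThmExact}(a), which serves here as a benchmark for the minimax risk.

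This paper sharpens \eqref{LLY} on a general sample space, without convexity or exponential family structure. Under the assumptions of \cite{LLY}, the $o(n)$ term is $O(\log n)$, and we give the best possible power of $n$ in the upper bound. Under an added identifiability condition we determine $R_n$ up to a bounded factor, whatever the set of least favorable pairs may be. We do the same for $\alpha_n$ and $\beta_n$ in analytic models. In the regular case we determine all three up to a factor $1+o(1)$. At this precision the composite problem can be strictly harder than every pair, and the likelihood ratio test is in general not minimax.

Section \ref{SecMain} contains the results on orders and Section \ref{SecExact} those on constants. Examples follow in Section \ref{SecEx} and remarks in Section \ref{SecEnd}. The proofs are in the appendices.

\section{Main results}\label{SecMain}

\subsection{A single pair -- the Chernoff index and the tilted distribution}

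All densities are assumed positive. For $t=(\theta,\gamma)\in T=\Theta\times\Gamma$ and $z\in[0,1]$, let
$$l_t=\log\frac{h_\gamma}{g_\theta},\qquad \Lambda(t,z)=\log\int g_\theta^{1-z}h_\gamma^z\,d\mu,\qquad q_{t,z}=g_\theta^{1-z}h_\gamma^ze^{-\Lambda(t,z)}.$$
If the two distributions differ, $\Lambda(t,\cdot)$ is strictly convex and vanishes at $0$ and $1$. It has a unique minimizer $z_t\in(0,1)$, and the Chernoff index is $\rho_t=-\Lambda(t,z_t)$. Put $q_t=q_{t,z_t}$, and let $Q_{t,z}$ and $Q_t$ be the corresponding distributions. With $D$ denoting Kullback--Leibler divergence,
\begin{equation}\label{basic}
\log(q_t/g_\theta)=z_tl_t+\rho_t,\qquad E_{Q_t}l_t=0,\qquad D(Q_t\|g_\theta)=D(Q_t\|h_\gamma)=\rho_t.
\end{equation}
The set of least favorable pairs is $\M=\{t:\rho_t=\rho\}$. For one such pair, the two error probabilities have order
$$\eps_n=n^{-1/2}e^{-n\rho}.$$
We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ for all large $n$, and $a_n\asymp b_n$ if also $b_n\lesssim a_n$. The positive constants $c,C$ may change from line to line.

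\subsection{Order of the error probabilities for composite hypotheses}

We use the following conditions.
\begin{itemize}
\item[A1] $\Theta$ and $\Gamma$ are nonempty compact sets, and no distribution belongs to both families.
\item[A2] There are $r_0>0$ and a function $M\ge1$ such that $|\log g_\theta-\log g_{\theta'}|\le M|\theta-\theta'|$ whenever $|\theta-\theta'|\le r_0$, and likewise for $h_\gamma$. Each moment of $M(X)$ is bounded uniformly over both families.
\item[A3] $\|g_\theta-g_{\theta'}\|_1\ge c|\theta-\theta'|$ and $\|h_\gamma-h_{\gamma'}\|_1\ge c|\gamma-\gamma'|$, the norm being that of $L^1(\mu)$.
\end{itemize}

\begin{remark}
The assumptions of the main theorem of \cite{LLY} imply A1--A2. Their tail condition gives the maximal score all moments, and nearby points of a compact set with $C^1$ boundary are joined by paths of comparable length. Condition A3 holds for injective parametrizations that are $C^1$ in $L^1(\mu)$ with injective derivative. In particular, A2--A3 hold on compact subsets of the interior of a minimal exponential family.
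\end{remark}

Partition $R^{d_g}$ and $R^{d_h}$ into grid cubes of side $n^{-1/2}$. Their nonempty intersections with $\Theta$ and $\Gamma$ are the \emph{cells} $\Theta_i$ and $\Gamma_j$. Fix any points $\theta_i\in\Theta_i$ and $\gamma_j\in\Gamma_j$. For $s\ge1$, let
$$N_n^h(s)=\max_{\theta\in\Theta}\#\{j:\rho_{\theta\gamma}\le\rho+s/n\text{ for some }\gamma\in\Gamma_j\}.$$
This counts the distinguishable alternatives that are nearly least favorable for a single null distribution. Clearly $1\le N_n^h(s)\le Cn^{d_h/2}$. Define $N_n^g(s)$ by exchanging the families.

\begin{theorem}\label{ThmLR}
Suppose that A1--A2 hold.
\begin{itemize}
\item[(a)] We have $R_n\gtrsim\eps_n$, $\log\alpha_n=-n\rho+O(\log n)$, and
$$\alpha_n\lesssim\eps_n\sum_{s=1}^\infty e^{-s}N_n^h(s)\lesssim n^{(d_h-1)/2}e^{-n\rho}.$$
\item[(b)] If A3 holds, then $\alpha_n\gtrsim N_n^h(1)\eps_n$.
\item[(c)] If A3 holds, $\Theta$ and $\Gamma$ are subanalytic (for instance semialgebraic), and $\rho_t$ extends to a real analytic function near $T$, then
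$$\alpha_n\asymp N_n^h(1)\,n^{-1/2}e^{-n\rho},$$
and $\log N_n^h(1)/\log n$ converges.
\end{itemize}
The same statements hold for $\beta_n$, with $N_n^g$ and $d_g$.
\end{theorem}

Part (c) applies to any two separate minimal exponential families on compact semialgebraic sets of interior natural parameters. Indeed, $\Lambda$ is then analytic for $0<z<1$, and so is $z_t$ by the implicit function theorem.

\subsection{Order of the minimax risk}

Let $Q_{ij}$ and $z_{ij}$ be $Q_t$ and $z_t$ at $t=(\theta_i,\gamma_j)$. For probability measures $\pi$ on $\Theta$ and $\nu$ on $\Gamma$, put
$$a_{ij}(\pi)=\int_{\Theta_i}e^{-nD(Q_{ij}\|g_\theta)}\pi(d\theta),\qquad b_{ij}(\nu)=\int_{\Gamma_j}e^{-nD(Q_{ij}\|h_\gamma)}\nu(d\gamma).$$
The next theorem expresses $R_n$ through divergences of a single observation. It requires nothing of $\M$ or of the behavior of $\rho_t$ near $\M$.

\begin{theorem}\label{ThmMinimax}
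Under A1--A3,
$$R_n\asymp n^{-1/2}\sup_{\pi,\nu}\sum_{i,j}a_{ij}(\pi)^{1-z_{ij}}\,b_{ij}(\nu)^{z_{ij}}.$$
\end{theorem}

Both theorems give explicit powers of $n$ when $\M$ is homogeneous. Let $B_r(\cdot)$ denote a closed ball.
\begin{itemize}
\item[A4] On $\M$, $z_t$ equals a constant $z$. On $T$, $\rho_t-\rho$ lies between two positive multiples of $\operatorname{dist}(t,\M)^2$. There are numbers $0\le k_g,k_h\le k$ and a probability measure $\lambda$ on $\M$ such that, uniformly in $(\theta,\gamma)\in\M$ and $0<r\le1$,
$$\lambda(B_r(\theta)\times B_r(\gamma))\asymp r^k,\quad\lambda(B_r(\theta)\times\Gamma)\asymp r^{k-k_h},\quad\lambda(\Theta\times B_r(\gamma))\asymp r^{k-k_g}.$$
\end{itemize}
Such a $\lambda$ exists if $\M$ is a closed $k$-dimensional manifold whose two projections have constant rank. Then $k_h$ is the dimension of the set of least favorable partners of one $\theta$, and $k_g$ is that for one $\gamma$.

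\begin{corollary}\label{CorDim}
Under A1--A4,
$$\alpha_n\asymp n^{k_h/2}\eps_n,\qquad\beta_n\asymp n^{k_g/2}\eps_n,\qquad R_n\asymp n^{\{(1-z)k_h+zk_g\}/2}\eps_n.$$
Thus the test $\{LR_n>1\}$ has the minimax order if and only if $k_g=k_h$. The test $\{LR_n>n^{(k_h-k_g)/2}\}$ always has it.
\end{corollary}

\section{Exact constants for a regular least favorable pair}\label{SecExact}

Suppose that $\M$ is a single point, which we place at the origin. Write $l,z,q,Q$ for $l_t,z_t,q_t,Q_t$ at $t=0$, and $\sigma^2=E_Ql^2$.
\begin{itemize}
\item[A5] (i) $\rho_t\ge\rho_0+c|t|^2$ on $T$.

(ii) Near $0$, $\Theta$ coincides with $R^{p_g}\times[0,\infty)^{d_g-p_g}$, and $\log g_\theta$ is $C^2$ in $\theta$ with first and second derivatives bounded by $M$. For $i>p_g$, $E_Q\,\partial_i\log g_0<0$. The same holds for the $h$-family, with $p_h$.

(iii) $l$ is nonlattice: $|E_Qe^{iyl}|<1$ for $y\ne0$.
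\end{itemize}
Part (ii) covers interior points, and boundary points at which $\rho_t$ has positive inward derivatives. We call the $p_g+p_h$ unconstrained coordinates \emph{free}. Taking derivatives in these coordinates only, define the block matrices
$$J=-\diag(E_Q\nabla^2\log g_0,E_Q\nabla^2\log h_0),\quad Z=\diag((1-z)I,zI),\quad\Delta=\diag(I,-I),$$
and let
$$\xi=J^{-1/2}\binom{\nabla\log g_0}{\nabla\log h_0},\qquad\Sigma=\Cov_Q(\xi)-\sigma^{-2}\Cov_Q(\xi,l)\Cov_Q(\xi,l)^\top.$$
We will check that $E_Q\xi=0$, $J\succ0$ and $\Sigma\prec Z^{-1}$. Let $W_n=(U_n,V_n)=n^{-1/2}\sum_k\xi(X_k)$, and let $W=(U,V)$ have distribution $N(0,\Sigma)$. The constants are
$$K_1=\det(I+z\Sigma\Delta)^{-1/2},\qquad K_2=\det(I-(1-z)\Sigma\Delta)^{-1/2},$$
\begin{equation}\label{K}
K=\max_{\Phi}\left\{\frac{\det(I-\Phi_g)^{1-z}\det(I-\Phi_h)^{z}}{\det(I-\Sigma Z\Phi)}\right\}^{1/2}.
\end{equation}
The maximum is over symmetric $\Phi=\diag(\Phi_g,\Phi_h)$ with $0\preceq\Phi\preceq I$, and empty determinants equal $1$. Finally, put $\tau_\Phi(u,v)=(u^\top\Phi_gu-v^\top\Phi_hv)/2$ and $e_n=e^{-n\rho}/(\sigma\sqrt{2\pi n})$.

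\begin{theorem}\label{ThmExact}
Suppose that A1, A2 and A5 hold.
\begin{itemize}
\item[(a)] For fixed $x$, $\alpha_n(x)\sim z^{-1}e^{-zx}K_1e_n$ and $\beta_n(x)\sim(1-z)^{-1}e^{(1-z)x}K_2e_n$.
\item[(b)] The minimax risk satisfies
$$R_n\sim\frac{K}{z^{1-z}(1-z)^z}\cdot\frac{e^{-n\rho}}{\sigma\sqrt{2\pi n}}.$$
If $\Phi$ attains \eqref{K} and $L_n\to\infty$ slowly enough, this risk is attained by rejecting $H_0$ when
\begin{equation}\label{test}
\log LR_n>x_*+(\tau_\Phi-\tau_I)(W_n)\,1\{|W_n|\le L_n\},\qquad e^{x_*}=\frac{1-z}{z}\Big\{\frac{\det(I-\Phi_g)}{\det(I-\Phi_h)}\Big\}^{1/2}.
\end{equation}
\item[(c)] We have $K\ge1$, with equality if and only if $\Cov(U)\preceq I$ and $\Cov(V)\preceq I$. Moreover,
$$\frac{\inf_x\max\{\alpha_n(x),\beta_n(x)\}}{R_n}\to\frac{K_1^{1-z}K_2^z}{K},$$
and this limit equals $1$ if and only if $|U|=|V|$ almost surely.
\end{itemize}
\end{theorem}

The factor $K$ is the cost of composite hypotheses relative to the least favorable pair alone. The lower bound in (b) comes from centered Gaussian priors of width $n^{-1/2}$, which reduce to point masses when $\Phi=0$. If there is a free coordinate and $\Sigma$ is nonsingular, then by (c) no sequence of thresholds makes the likelihood ratio test asymptotically minimax.

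\section{Examples}\label{SecEx}

\begin{example}
Let $X$ be normal with identity covariance in $R^{d_g+1}\times R^{d_h+1}$. Its mean is $(\theta,\sqrt{1-|\theta|^2};0)$ under $H_0$ and $(0;\gamma,\sqrt{1-|\gamma|^2})$ under $H_1$, where $|\theta|,|\gamma|\le1/2$. Every pair has $\rho_t=1/4$ and $z_t=1/2$, so A4 holds with $k_g=d_g$ and $k_h=d_h$. Hence
$$\alpha_n\asymp n^{(d_h-1)/2}e^{-n/4},\qquad\beta_n\asymp n^{(d_g-1)/2}e^{-n/4},\qquad R_n\asymp n^{(d_g+d_h-2)/4}e^{-n/4}.$$
The powers in Theorem \ref{ThmLR}(a) are therefore sharp, and $\{LR_n>1\}$ loses a factor $n^{|d_g-d_h|/4}$.
\end{example}

\begin{example}
Let $X$ be bivariate normal with identity covariance and mean $(\theta,-1-c_g\theta^2/2)$ or $(\gamma,1+c_h\gamma^2/2)$. Put $a=1/(1+c_g)$ and $b=1/(1+c_h)$, and suppose $0<a<b$ and $a+b<2$. Then A5 holds on small intervals around $0$, with $z=\rho=1/2$, $\sigma=2$ and $W=(\sqrt a,\sqrt b)\zeta$, where $\zeta$ is standard normal. Thus $R_n\sim K(2\pi n)^{-1/2}e^{-n/2}$. If $b\le1$, then $K=1$. If $b>1$, then \eqref{K} is attained at $\Phi_g=0$, $\Phi_h=2(b-1)/b$, and $K=\{1-(b-1)^2\}^{-1/4}$. In both cases the likelihood ratio test with the best threshold has the strictly larger constant $\{1-(b-a)^2/4\}^{-1/4}$.
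\end{example}

\begin{example}
In Cox's problem, $\log X$ is $N(\theta_1,\theta_2)$ under $H_0$, and $X$ is exponential with mean $e^\gamma$ under $H_1$. Let $\Theta\subset R\times(0,\infty)$ be compact and $\Gamma$ a compact interval. By scale invariance $\M$ may be a continuum. With $\omega=(1-z)/\theta_2$, the function $\Lambda$ equals, up to a term free of $\gamma$,
$$\log\int e^{-\varphi(y)}dy,\qquad\varphi(y)=\omega(y+\gamma-\theta_1)^2/2+z(e^y-y).$$
Under the density proportional to $e^{-\varphi}$, the inequality of \cite{BL} gives $\operatorname{Var}(y)\le E(1/\varphi'')<1/\omega$. So $-\partial_\gamma^2\Lambda=\omega-\omega^2\operatorname{Var}(y)>0$, and $\rho_{\theta\gamma}$ is uniformly strongly convex in $\gamma$. Hence $N_n^h(s)\le C\sqrt s$, and Theorem \ref{ThmLR} gives $\alpha_n\asymp n^{-1/2}e^{-n\rho}$.
\end{example}

\section{Concluding remarks}\label{SecEnd}

The closest pair of distributions determines the exponent, the number of nearly closest pairs determines the power of $n$, and in the regular case local curvature determines the constant.

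Some questions remain. For non-analytic models, the bounds of Theorem \ref{ThmLR} match whenever $N_n^h(s)\le Cs^CN_n^h(1)$, but we do not claim that they always match. In the lattice case, and when $\M$ is a continuum, we obtain orders but not constants. Non-compact parameter sets and misspecified models are not treated.

\appendix

\section{Proof of Theorem \ref{ThmLR}}

Integrals of functions of the sample are taken with respect to $\mu^{\otimes n}$. We use two lemmas, proved in Appendices \ref{AppGeo} and \ref{AppBlock}.

\begin{lemma}\label{LemGeo}
Assume A1--A2.
\begin{itemize}
\item[(a)] There is $\kappa>0$ with $z_t\in[\kappa,1-\kappa]$ for all $t$. Uniformly in $t\in T$ and $z\in[\kappa,1-\kappa]$, under $Q_{t,z}$ each moment of $M$ and $l_t$ is bounded and the variance of $l_t$ is bounded away from zero.
\item[(b)] $z_t$ and $\rho_t$ are Lipschitz. If $t'=(\theta',\gamma')$, $\delta=|t-t'|\le r_0$ and $z=z_t$, then $\int M|q_t-q_{t',z}|d\mu\le C\delta$, $D(Q_t\|Q_{t',z})\le C\delta^2$, and
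\begin{equation}\label{split}
(1-z)D(Q_t\|g_{\theta'})+zD(Q_t\|h_{\gamma'})=D(Q_t\|Q_{t',z})-\Lambda(t',z)=\rho_{t'}+O(\delta^2).
\end{equation}
\item[(c)] Under A3, $\|q_t-q_{t'}\|_1\ge c|t-t'|$ whenever $t$ and $t'$ have the same $\theta$ or the same $\gamma$.
\end{itemize}
\end{lemma}

A \emph{block of size $L$} consists of sets $A\subset\Theta$ and $B\subset\Gamma$ of diameter at most $L/\sqrt n$, a base point $t_0=(\theta_0,\gamma_0)\in A\times B$, and numbers $a,b>0$. Given a block, write $Q,q,z$ for $Q_{t_0},q_{t_0},z_{t_0}$ and define
\begin{gather*}
\tilde g_\theta^n=g_\theta^ne^{nD(Q\|g_\theta)},\qquad\tilde h_\gamma^n=h_\gamma^ne^{nD(Q\|h_\gamma)},\qquad\G\phi=n^{-1/2}\sum_k\{\phi(X_k)-E_Q\phi\},\\
m=\min\big(a\sup_A\tilde g_\theta^n,\ b\sup_B\tilde h_\gamma^n\big),\qquad w=n^{-1/2}a^{1-z}b^z,\\
S=\log(b/a)+\sum_kl_{t_0}(X_k),\qquad\Omega=\sup_A|\log(\tilde g_\theta^n/\tilde g_{\theta_0}^n)|+\sup_B|\log(\tilde h_\gamma^n/\tilde h_{\gamma_0}^n)|.
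\end{gather*}

\begin{lemma}\label{LemBlock}
Assume A1--A2 and fix $L,r\ge1$. The following hold for large $n$, uniformly over blocks of size $L$.
\begin{itemize}
\item[(a)] If $|\phi|\le M$, then $\int(1+|S|+\Omega+|\G\phi|)^rm\le Cw$.
\item[(b)] If $|\log(b/a)|\le L\sqrt n$, then $\int\min(a\inf_A\tilde g_\theta^n,\ b\inf_B\tilde h_\gamma^n)\ge cw$.
\item[(c)] For two blocks, $\int\min(m,m')\le C(1+\sqrt n\|q-q'\|_1)^{-r}(w+w')$.
\end{itemize}
\end{lemma}

The choice $a=\sup_Ae^{-nD(Q\|g_\theta)}$, $b=e^{-x}\sup_Be^{-nD(Q\|h_\gamma)}$ defines the \emph{standard block} at level $x$. By \eqref{split}, it satisfies
\begin{equation}\label{std}
\min\big(\sup_Ag_\theta^n,\ e^{-x}\sup_Bh_\gamma^n\big)\le m,\qquad w\asymp n^{-1/2}\exp\big(-zx-n\inf_{A\times B}\rho_t\big),
\end{equation}
uniformly in $x$. The first relation is an equality if $A$ and $B$ are singletons.

\paragraph{Upper bound}
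Apply \eqref{std} and Lemma \ref{LemBlock}(a) to $\{\theta\}\times\Gamma_j$. Uniformly in $\theta$ and $x$,
\begin{equation}\label{union}
P_{g_\theta}(LR_n\ge e^x)\le\sum_j\int\min\big(g_\theta^n,e^{-x}\sup_{\Gamma_j}h_\gamma^n\big)\le\frac C{\sqrt n}\sum_j\exp\big(-z_{\theta\gamma_j}x-n\inf_{\Gamma_j}\rho_{\theta\gamma}\big).
\end{equation}
At most $N_n^h(s)$ indices $j$ have $n(\inf_{\Gamma_j}\rho_{\theta\gamma}-\rho)\in[s-1,s)$. Taking $x=0$ gives the upper bound for $\alpha_n$, and by symmetry that for $\beta_n$.

Let $t=(\theta,\gamma)\in\M$ and $|x|\le\sqrt n$. By Lemma \ref{LemBlock}(b), the errors $\alpha,\beta$ of any test at this pair satisfy
$$\alpha+e^{-x}\beta\ge\int\min(g_\theta^n,e^{-x}h_\gamma^n)\ge ce^{-z_tx}\eps_n.$$
With $x=0$ we get $R_n\gtrsim\eps_n$. With $e^{(1-z_t)x}=n^{1+d_g/2}$, the bound $\beta_n\lesssim n^{d_g/2}\eps_n$ gives $\alpha_n\gtrsim n^{-C}\eps_n$. This proves (a).

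\paragraph{Lower bound}
We use the second moment method. Choose $\theta$ and $N=N_n^h(1)$ points $\gamma$, in distinct cells, with $\rho_{\theta\gamma}\le\rho+1/n$. For each of them let $E_\gamma=\{h_\gamma^n>\sup_\Theta g_{\theta'}^n\}$. We first show that $P_{g_\theta}(E_\gamma)\ge c\eps_n$.

Put $t=(\theta,\gamma)$, $z=z_t$, $S_n=\sum_kl_t(X_k)$ and $r=d_g+d_h+1$. By the Berry--Esseen theorem there is a constant $H$ such that $Q_t(x<S_n\le x+H)\ge n^{-1/2}$ for $0\le x\le\sqrt n$ and large $n$. So \eqref{basic} gives
\begin{equation}\label{good}
P_{g_\theta}(h_\gamma^n>e^xg_\theta^n)\ge ce^{-zx}\eps_n,
\end{equation}
with $c$ independent of $x$. Let $m$ come from the standard block on $\{t\}$ at level $x$. Let $m_i$ come from the standard block on $\Theta_i\times\{\gamma\}$ at level $0$, with base point $(\theta_i,\gamma)$, after both $a$ and $b$ are multiplied by $e^{-x}$. Their weights are at most $Ce^{-zx}\eps_n$ and $Ce^{-x}\eps_n$.

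On the event where both $h_\gamma^n$ and $\sup_{\Theta_i}g_{\theta'}^n$ exceed $e^xg_\theta^n$, we have $g_\theta^n\le\min(m,m_i)$. By Lemmas \ref{LemBlock}(a,c) and \ref{LemGeo}(c), this event has probability at most
$$C\eps_n\min\{e^{-x},\,e^{-zx}(1+\sqrt n|\theta-\theta_i|)^{-2r}\}\le C\eps_ne^{-zx-\kappa x/2}(1+\sqrt n|\theta-\theta_i|)^{-r}.$$
The sum over $i$ is at most $C\eps_ne^{-zx-\kappa x/2}$. Fix $x$ so large that this is less than half the right side of \eqref{good}. What remains of the event in \eqref{good} lies in $E_\gamma$, so $P_{g_\theta}(E_\gamma)\ge c\eps_n$.

The same lemmas give
$$P_{g_\theta}(E_\gamma\cap E_{\gamma'})\le\int\min(g_\theta^n,h_\gamma^n,h_{\gamma'}^n)\le C\eps_n(1+\sqrt n|\gamma-\gamma'|)^{-r}.$$
As the points lie in distinct cells, the sum over $\gamma,\gamma'$ is at most $CN\eps_n$. By the Cauchy--Schwarz inequality, $\alpha_n\ge P_{g_\theta}(\bigcup E_\gamma)\ge(cN\eps_n)^2/(CN\eps_n)$. This proves (b).

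\paragraph{Analytic models}
Let $d=d_h$. For $0\le i\le d$, the Vitushkin variation $\mathcal V_i(E)$ of a compact set $E\subset R^d$ is the integral, over affine planes of codimension $i$, of the number of components of the intersection of $E$ with the plane. We use three known facts.
\begin{itemize}
\item The $\delta$-covering number of $E$ is at most $C_d\sum_i\delta^{-i}\mathcal V_i(E)$ \cite[Chapter 3]{YC}.
\item Finite volumes of the fibers of a globally subanalytic family are polynomials in globally subanalytic functions of the parameter and their logarithms \cite{CLR}. They are thus definable in the structure $R_{\rm an,exp}$.
\item This structure is o-minimal. In particular, the number of components is bounded in a definable family, and a definable function on $(0,1]$ is $C^1$ and monotone near $0$ \cite{DM}.
\end{itemize}
The sets $E_{\theta,\eta}=\{\gamma\in\Gamma:\rho_{\theta\gamma}\le\rho+\eta\}$ form a globally subanalytic family. The number of components of a plane section is a bounded globally subanalytic function of $\theta$, $\eta$ and the plane. The planes of codimension $i$ that meet a $\delta$-ball have measure $C\delta^i$, so for these sets the first fact also holds in reverse, up to a constant. Therefore, uniformly in $s$,
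$$N_n^h(s)\asymp\sum_{i=0}^dn^{i/2}f_i(s/n),\qquad f_i(\eta)=\sup_\theta\mathcal V_i(E_{\theta,\eta}).$$
Each $f_i$ is bounded and, by the second fact, definable. Near $0$ it either vanishes, or it is positive and $\eta f_i'/f_i$ has a limit $a_i\in[0,\infty]$. If it vanishes or $a_i=\infty$, then $f_i(\eta)=O(\eta^d)$. Otherwise $f_i(\eta)=\eta^{a_i+o(1)}$, and $f_i(s\eta)\le s^{a_i+1}f_i(\eta)$ for $s\ge1$ and $s\eta\le\eta_0$, with some $\eta_0>0$.

Since $N_n^h(1)\ge1$, it follows that $\log N_n^h(1)/\log n$ converges, and that $N_n^h(s)\le Cs^CN_n^h(1)$ for $s\le\eta_0n$. For larger $s$ this inequality follows from $N_n^h(s)\le Cn^{d/2}$. Now (a) and (b) give (c).

\section{Proof of Theorem \ref{ThmMinimax}}

Put $\bar g_i=\int_{\Theta_i}g_\theta^n\,\pi(d\theta)$, $\bar h_j=\int_{\Gamma_j}h_\gamma^n\,\nu(d\gamma)$ and $\mathcal B(\pi,\nu)=\int\min(\sum_i\bar g_i,\sum_j\bar h_j)$. By the Kraft--Le Cam theorem for dominated families \cite{Kr}, the infimum over tests of the sum of the two maximal errors equals $\sup_{\pi,\nu}\mathcal B$. Hence $R_n\le\sup\mathcal B\le2R_n$.

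Consider the block on $\Theta_i\times\Gamma_j$ with base point $(\theta_i,\gamma_j)$, $a=a_{ij}(\pi)$ and $b=b_{ij}(\nu)$, omitting cells of zero mass. Call its quantities $m_{ij}$ and $w_{ij}$. We must show that $\sup\mathcal B\asymp\sup\sum w_{ij}$. By definition,
$$a\inf_{\Theta_i}\tilde g_\theta^n\le\bar g_i\le a\sup_{\Theta_i}\tilde g_\theta^n,$$
and similarly for $\bar h_j$.

\paragraph{Upper bound}
By Lemma \ref{LemBlock}(a), $\mathcal B\le\sum_{i,j}\int\min(\bar g_i,\bar h_j)\le C\sum w_{ij}$.

\paragraph{Lower bound}
Replace $\pi$ by its average with the uniform distribution on the points $\theta_i$, and do the same for $\nu$. Each $w_{ij}$ keeps at least half its value, and every cell now has mass at least $n^{-C}$. By \eqref{basic} and A2, the divergences in $a_{ij}$ and $b_{ij}$ equal $\rho_{\theta_i\gamma_j}+O(n^{-1/2})$. So $|\log(b_{ij}/a_{ij})|\le C\sqrt n$, and Lemma \ref{LemBlock}(b) gives $\int\min(\bar g_i,\bar h_j)\ge cw_{ij}$.

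Classify the grid cubes by their integer coordinates modulo a large integer $H$. There are classes $\mathcal I,\mathcal J$ such that $\mathcal I\times\mathcal J$ carries at least a fraction $H^{-d_g-d_h}$ of $\sum w_{ij}$. From now on indices range over these classes. For nonnegative integers $p,p'$,
$$1\{pp'>0\}\ge pp'(4-p-p')/2=pp'-p'\tbinom p2-p\tbinom{p'}2.$$
Apply this Bonferroni-type inequality with $p=\#\{i:\bar g_i>y\}$ and $p'=\#\{j:\bar h_j>y\}$. Integrating over $y>0$ and over the sample gives
$$\mathcal B\ge\sum_{i,j}\int\min(\bar g_i,\bar h_j)-\sum_{i<i',\,j}\int\min(m_{ij},m_{i'j})-\sum_{i,\,j<j'}\int\min(m_{ij},m_{ij'}).$$
By Lemmas \ref{LemBlock}(c) and \ref{LemGeo}(c),
$$\int\min(m_{ij},m_{i'j})\le C(1+\sqrt n|\theta_i-\theta_{i'}|)^{-d_g-1}(w_{ij}+w_{i'j}).$$
Within one class, these coefficients sum over $i'\ne i$ to at most $C/H$. The last sum is bounded in the same way. Thus $\mathcal B\ge(c-C/H)\sum_{\mathcal I\times\mathcal J}w_{ij}$, with $c,C$ independent of $H$. A large fixed $H$ completes the proof.

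\section{Proof of Corollary \ref{CorDim}}

Take $(\theta,\gamma)\in\M$ and $r=c_0n^{-1/2}$ with $c_0$ small. By A4, every $j$ with $\lambda(B_r(\theta)\times\Gamma_j)>0$ is counted in $N_n^h(1)$. Each of these sets has mass at most $Cn^{-k/2}$, and their total mass is at least $cn^{-(k-k_h)/2}$. So $N_n^h(1)\gtrsim n^{k_h/2}$.

Conversely, fix any $\theta$. If $j$ is counted at level $s$, then $\M$ has a point within $r=C\sqrt{s/n}$ of $(\theta,\gamma_j)$, so $\lambda(B_{2r}(\theta)\times B_{2r}(\gamma_j))\ge cn^{-k/2}$. These sets overlap at most $Cs^{d_h/2}$ times. They lie in $B_{2r}(\theta)\times\Gamma$, which has mass at most $Cr^{k-k_h}$. Hence $N_n^h(s)\le Cs^Cn^{k_h/2}$, and Theorem \ref{ThmLR} gives the order of $\alpha_n$. That of $\beta_n$ follows by symmetry.

Now let $x=\frac12(k_h-k_g)\log n$. For $j$ counted at level $s$ we have $|z_{\theta\gamma_j}-z|\le C\sqrt{s/n}$, so $|(z_{\theta\gamma_j}-z)x|\le s/2$ for large $n$. Then \eqref{union} and its symmetric version give
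$$\alpha_n(x)\lesssim e^{-zx}n^{k_h/2}\eps_n,\qquad\beta_n(x)\lesssim e^{(1-z)x}n^{k_g/2}\eps_n.$$
Both bounds equal the order claimed for $R_n$.

For the lower bound, let $\pi$ be uniform on those $\theta_i$ for which $\Theta_i\times\Gamma$ meets $\M$, and define $\nu$ similarly. By A4, their supports have $O(n^{(k-k_h)/2})$ and $O(n^{(k-k_g)/2})$ points, while at least $cn^{k/2}$ products $\Theta_i\times\Gamma_j$ meet $\M$. For each such product, $\rho_{\theta_i\gamma_j}\le\rho+C/n$ and $z_{ij}=z+O(n^{-1/2})$. Theorem \ref{ThmMinimax} gives
$$R_n\gtrsim\eps_nn^{\{k-(1-z)(k-k_h)-z(k-k_g)\}/2}=\eps_nn^{\{(1-z)k_h+zk_g\}/2}.$$

\section{Proof of Theorem \ref{ThmExact}}

Near $(0,z)$, the derivatives of $g_\theta^{1-z}h_\gamma^z$ of order at most two are bounded by $CM^2(g_\theta+h_\gamma)$. This bound is continuous in $L^1(\mu)$; see Appendix \ref{AppGeo}. So $\Lambda$ is $C^2$ and may be differentiated under the integral. In the free coordinates, $\nabla\rho_0=0$ says that the score $\dot\ell=(\nabla\log g_0,\nabla\log h_0)$ has mean zero under $Q$. The implicit function theorem gives
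$$\nabla^2\rho_0=-\Lambda_{tt}+\Lambda_{tz}\Lambda_{zz}^{-1}\Lambda_{zt}=ZJ-Z\{\Cov_Q(\dot\ell)-\sigma^{-2}\Cov_Q(\dot\ell,l)\Cov_Q(\dot\ell,l)^\top\}Z.$$
This matrix is positive definite by A5(i). Hence $J\succ0$ and $\Sigma\prec Z^{-1}$, so
\begin{equation}\label{finite}
E\exp(W^\top ZW/2)<\infty.
\end{equation}
After a linear change of the free coordinates of each family, we may assume $J=I$.

Following Le Cam's method of limit experiments, we pass to a Gaussian problem, here with an infinite reference measure. Let $S_n=\sum_kl(X_k)$ and $\Qn=\sigma\sqrt{2\pi n}\,Q^{\otimes n}$. Then
\begin{equation}\label{tilt}
dP_{g_0}=e_ne^{-zS_n}d\Qn,\qquad dP_{h_0}=e_ne^{(1-z)S_n}d\Qn.
\end{equation}
Write $Y_n=o_*(1)$ if $\Qn(|Y_n|>\eta,|S_n|\le H)\to0$ for all $\eta,H>0$.

\begin{lemma}\label{LemLimit}
Under the assumptions of Theorem \ref{ThmExact}, the following hold.
\begin{itemize}
\item[(a)] On $\{|S_n|\le H\}$, the image of $\Qn$ under $(S_n,W_n)$ converges weakly to the product of Lebesgue measure on $[-H,H]$ and $N(0,\Sigma)$.
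\item[(b)] Uniformly over bounded $(u,u')\in\sqrt n\,\Theta$, where $u$ is the free part,
$$\log(g^n_{(u,u')/\sqrt n}/g_0^n)\le u^\top U_n-|u|^2/2+o_*(1),$$
with equality if $u'=0$. The same holds for the $h$-family, with $V_n$.
\item[(c)] Let $\psi$ be bounded and continuous at $N(0,\Sigma)$-almost every point. Put $C_n=\{\log LR_n>\psi(W_n)\}$ and $\tau=\psi+\tau_I$. Then
\begin{align*}
e_n^{-1}\sup_\theta P_{g_\theta}(C_n)&\to z^{-1}\sup_uE\exp\{u^\top U-|u|^2/2-z\tau(W)\},\\
e_n^{-1}\sup_\gamma P_{h_\gamma}(C_n^c)&\to(1-z)^{-1}\sup_vE\exp\{v^\top V-|v|^2/2+(1-z)\tau(W)\}.
\end{align*}
\end{itemize}
\end{lemma}

The lemma is proved in Appendix \ref{AppLimit}. Let $F_\Phi(u)$ and $F^*_\Phi(v)$ be the two expectations in (c) when $\tau=\tau_\Phi$. By \eqref{finite},
$$\mathcal E(\Phi)=E\exp(W^\top Z\Phi W/2)=\det(I-\Sigma Z\Phi)^{-1/2}$$
is finite and continuous on $0\preceq\Phi\preceq I$. Tilting the law of $W$ by this exponential gives another centered Gaussian law. Let $\tilde\Sigma$ be the covariance of $U$ under it. Since $-z\tau_\Phi(W)=(W^\top Z\Phi W-U^\top\Phi_gU)/2$, a Gaussian integration gives
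\begin{equation}\label{F}
F_\Phi(u)=\mathcal E(\Phi)\det(I+\tilde\Sigma\Phi_g)^{-1/2}\exp\big(-\tfrac12u^\top[I-(I+\tilde\Sigma\Phi_g)^{-1}\tilde\Sigma]u\big).
\end{equation}
The same formula holds for $F_\Phi^*$, with $\Phi_h$ and the tilted covariance of $V$.

For $\Phi=I$ the matrix in brackets is $(I+\tilde\Sigma)^{-1}\succ0$. So $F_I$ and $F_I^*$ have unique maxima at $0$, equal to $Ee^{-z\tau_I(W)}=K_1$ and $Ee^{(1-z)\tau_I(W)}=K_2$. Taking $\psi\equiv x$ in the lemma proves (a).

\paragraph{Upper bound}
Let $\Phi$ attain \eqref{K}. The objective equals $1$ at $0$ and vanishes if $I-\Phi$ is singular, so $K\ge1$ and $\Phi\prec I$. The gradient of its logarithm in $\Phi_g$ is $-(1-z)\Xi/2$, where $\Xi=(I-\Phi_g)^{-1}-\tilde\Sigma$. Small moves in positive semidefinite directions, and in the directions $\pm\Phi_g$, are feasible. Hence $\Xi\succeq0$ and $\operatorname{tr}(\Xi\Phi_g)=0$, that is,
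\begin{equation}\label{KKT}
\Xi\succeq0,\qquad\Xi\Phi_g=\Phi_g\Xi=0.
\end{equation}
It follows that $I+\tilde\Sigma\Phi_g=(I-\Phi_g)^{-1}$, and that the matrix in brackets in \eqref{F} equals $\Xi$. The same argument applies to $\Phi_h$. Therefore
$$\sup_uF_\Phi(u)=\mathcal E(\Phi)\det(I-\Phi_g)^{1/2},\qquad\sup_vF_\Phi^*(v)=\mathcal E(\Phi)\det(I-\Phi_h)^{1/2}.$$
By the choice of $x_*$, both $z^{-1}e^{-zx_*}\sup F_\Phi$ and $(1-z)^{-1}e^{(1-z)x_*}\sup F_\Phi^*$ equal
$$r_*=K/\{z^{1-z}(1-z)^z\}.$$

Apply Lemma \ref{LemLimit}(c) to the test \eqref{test} with a fixed $L_n=L$. Here $\tau=x_*+\tau_\Phi$ on $\{|W|\le L\}$, and $\tau=x_*+\tau_I$ elsewhere. For all $u$,
$$u^\top U-|u|^2/2-z\tau_I(W)\le W^\top ZW/2,$$
and the corresponding inequality holds for the type II error. By \eqref{finite}, the contribution of $\{|W|>L\}$ tends to zero as $L\to\infty$, uniformly in $u$ and $v$. So both limits in the lemma are at most $r_*+o(1)$ as $L\to\infty$. If $L_n\to\infty$ slowly enough, the maximal risk of \eqref{test} is at most $(r_*+o(1))e_n$.

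\paragraph{Lower bound}
Let $\pi=N(0,\Phi_g(I-\Phi_g)^{-1})$ and $\nu=N(0,\Phi_h(I-\Phi_h)^{-1})$. Then
$$p_\pi:=\int e^{u^\top U-|u|^2/2}\pi(du)=\det(I-\Phi_g)^{1/2}e^{U^\top\Phi_gU/2}.$$
Define $p_\nu$ similarly, so that $E(p_\pi^{1-z}p_\nu^z)=K$. The maximal risk of a test is at least any average of its errors, so
$$R_n\ge\int\min\Big\{(1-z)\int_{|u|\le L}g^n_{(u,0)/\sqrt n}\,\pi(du),\ z\int_{|v|\le L}h^n_{(v,0)/\sqrt n}\,\nu(dv)\Big\}.$$
Restrict the outer integral to $|S_n|\le H$. Use \eqref{tilt}, Lemma \ref{LemLimit}(a,b) and the portmanteau theorem, and then let $H,L\to\infty$. This gives
$$\liminf\frac{R_n}{e_n}\ge E\int_R\min\{(1-z)p_\pi e^{-zs},\,zp_\nu e^{(1-z)s}\}ds=\frac{(1-z)^{1-z}z^z}{z(1-z)}K=r_*,$$
which proves (b).

\paragraph{Equality cases}
At $\Phi=0$, condition \eqref{KKT} and its analogue for $\Phi_h$ say that $\Cov(U)\preceq I$ and $\Cov(V)\preceq I$. If $K=1$, then $0$ is a maximizer, so these inequalities hold. Conversely, the upper bound used only these first-order conditions. If they hold at $0$, the upper bound holds with $1$ in place of $K$, and (b) forces $K=1$.

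The limit in (c) follows from (a), (b) and the monotonicity of $\alpha_n(x)$ and $\beta_n(x)$. By H\"older's inequality,
$$K=E\big[(p_\pi e^{-z\tau_I(W)})^{1-z}(p_\nu e^{(1-z)\tau_I(W)})^z\big]\le\Big(\int F_I\,d\pi\Big)^{1-z}\Big(\int F_I^*\,d\nu\Big)^z\le K_1^{1-z}K_2^z.$$
Equality in the last step forces $\pi$ and $\nu$ to be point masses at $0$. Equality in H\"older's inequality then makes the quadratic form $\tau_I(W)$ almost surely constant, hence zero. Conversely, if $\tau_I(W)=0$ almost surely, then $K_1=K_2=1$, and so $K=1$.

\section{Proof of Lemma \ref{LemGeo}}\label{AppGeo}

We use repeatedly the inequality $|x-y|\le(x+y)|\log(x/y)|$. With A2, it shows that $M^rg_\theta$ and $M^rh_\gamma$ are continuous in $L^1(\mu)$ for every $r\ge0$. They can therefore serve as varying dominating functions in the dominated convergence theorem.

\paragraph{Part (a)}
Since $g_\theta^{1-z}h_\gamma^z\le g_\theta+h_\gamma$, the function $\Lambda$ is continuous on $T\times[0,1]$. So its unique minimizer $z_t$ is continuous, and $\kappa$ exists by compactness. For $z\in[\kappa,1-\kappa]$,
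\begin{equation}\label{dom}
q_{t,z}\le Ce^{-\kappa|l_t|}(g_\theta+h_\gamma).
\end{equation}
This bounds the moments and shows that the variance $\partial_z^2\Lambda$ is continuous. It is positive by A1, hence bounded away from zero.

\paragraph{Part (b)}
Let $|t-t'|\le r_0$, $z,z'\in[\kappa,1-\kappa]$ and $\eta=|t-t'|+|z-z'|$. Put $q=q_{t,z}$, $q'=q_{t',z'}$ and $Y=M+|l_t|$. As $|l_t|\le|l_{t'}|+CM$, the moments of $Y$ are bounded under both densities. The logarithms of the unnormalized densities differ by at most $C\eta Y$. Hence $|\Lambda(t,z)-\Lambda(t',z')|\le C\eta$, and
\begin{equation}\label{lip}
|\log(q/q')|\le C\eta Y,\qquad|q-q'|\le C\eta Y(q+q').
\end{equation}
So $\int Y|q-q'|d\mu\le C\eta$ and $D(q\|q')\le\int(q-q')\log(q/q')d\mu\le C\eta^2$.

It also follows that $\partial_z\Lambda=E_{Q_{t,z}}l_t$ is Lipschitz. As $c\le\partial_z^2\Lambda\le C$, we get $|z_t-z_{t'}|\le C\delta$ and $\Lambda(t',z_t)=-\rho_{t'}+O(\delta^2)$. The Lipschitz bounds for $z_t$ and $\rho_t$ extend to distant points because both functions are bounded. The first equality in \eqref{split} follows from the definition of $q_{t',z}$.

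\paragraph{Part (c)}
Suppose the claim fails. By symmetry and compactness, we may take $t_k=(\theta_k,\gamma_k)\to t=(\theta,\gamma)$ and $t_k'=(\theta_k,\gamma_k')\to t'$, with $\delta_k=|t_k-t_k'|>0$ and $\|q_{t_k}-q_{t_k'}\|_1=o(\delta_k)$. Then $Q_t=Q_{t'}$, so \eqref{basic} gives $\rho_t=\rho_{t'}$ and $z_tl_t=z_{t'}l_{t'}$ a.e. If $z_t<z_{t'}$, then $\Lambda(t,z_t/z_{t'})=\Lambda(t',1)=0$, which is impossible. The reverse inequality is excluded in the same way. So $l_t=l_{t'}$ a.e., and A3 gives $t=t'$.

Let $\partial_k$ denote the value at $t_k'$ minus the value at $t_k$, divided by $\delta_k$. Along a subsequence, $\partial_kz$ and $\partial_k\rho$ converge and $\partial_kq\to0$ a.e. Then also $\partial_k\log q\to0$ a.e. By \eqref{basic},
$$\partial_k\log q=z_{t_k'}\partial_kl+l_{t_k}\partial_kz+\partial_k\rho.$$
So, for some constants $a,b$, we have $\partial_kl\to al_t+b$ and $\partial_kh\to(al_t+b)h_\gamma$ a.e. By A2, \eqref{dom} and \eqref{lip}, the functions $\partial_kh$, $q_{t_k'}\partial_kl$ and $l_{t_k}\partial_kq$ are dominated by $CM^2(g_{\theta_k}+h_{\gamma_k}+h_{\gamma_k'})$. They therefore converge in $L^1(\mu)$. Now
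$$0=\partial_k\int lq\,d\mu=\int(q_{t_k'}\partial_kl+l_{t_k}\partial_kq)\,d\mu\to E_{Q_t}(al_t+b)=b.$$
Also $\int\partial_kh\,d\mu=0$, so $\int al_th_\gamma\,d\mu=0$. Since $D(h_\gamma\|g_\theta)>0$, this forces $a=0$. Thus $\|\partial_kh\|_1\to0$, contradicting A3.

\section{Proof of Lemma \ref{LemBlock}}\label{AppBlock}

We apply Kolmogorov's chaining bound to roots of likelihoods, in the manner of Ibragimov and Has'minskii \cite{IH}. The bound is as follows. Let $Y_u$ be continuous in $u$ on a subset of $R^d$ of diameter at most $L$, and let $p>d$, $p\ge1$. If $\|Y_u-Y_{u'}\|_p\le\omega|u-u'|$ in $L^p$ of any measure, then $\|\sup_{u,u'}|Y_u-Y_{u'}|\|_p\le C_{p,d,L}\,\omega$. Indeed, the links between nets of mesh $2^{-k}$ and $2^{-k-1}$ contribute at most $C\omega2^{kd/p-k}$, which is summable.

\paragraph{Part (a)}
For $t=(\theta,\gamma)\in A\times B$, put $m_t=\min(a\tilde g_\theta^n,b\tilde h_\gamma^n)$ and $S_t=\log\{b\tilde h_\gamma^n/(a\tilde g_\theta^n)\}$. Then $m=\sup_tm_t$, and $S_t$ is $\sum_kl_t(X_k)$ plus a constant. By Lemma \ref{LemGeo}(b),
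\begin{equation}\label{mt}
m_te^{\kappa|S_t|}\le(a\tilde g_\theta^n)^{1-z}(b\tilde h_\gamma^n)^z=a^{1-z}b^ze^{nD(Q\|Q_{t,z})}q_{t,z}^n\le C\sqrt n\,w\,q_{t,z}^n.
\end{equation}

Split the sample into two halves, and work under $Q_{t,z}$. Since $|E_{Q_{t,z}}\phi-E_Q\phi|\le Cn^{-1/2}$, the Marcinkiewicz--Zygmund inequality bounds every moment of the contribution of each half to $\G\phi$. Given one half, the Berry--Esseen theorem for the other shows that $S_t$ falls in any unit interval with probability at most $Cn^{-1/2}$. Hence, for every $p$,
$$\sup_yE_{Q_{t,z}}\big[(1+|\G\phi|)^p;\ y\le S_t\le y+1\big]\le Cn^{-1/2}.$$
Summing over integers $y$ and using \eqref{mt} gives
\begin{equation}\label{fixed}
\int(1+|S_t|+|\G\phi|)^pm_t\le Cw,
\end{equation}
uniformly in $t$ and in $|\phi|\le M$.

The definition of $\tilde g$ centers the log-likelihood increments:
\begin{equation}\label{incr}
\log(\tilde g_\theta^n/\tilde g_{\theta'}^n)=\sqrt n|\theta-\theta'|\,\G\phi_{\theta\theta'},\qquad\phi_{\theta\theta'}=\frac{\log(g_\theta/g_{\theta'})}{|\theta-\theta'|},\quad|\phi_{\theta\theta'}|\le M.
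\end{equation}
The same holds for $\tilde h$. By \eqref{fixed} and chaining under the measure $m_t\,d\mu^{\otimes n}$, we get $\int\Omega^pm_t\le Cw$ for every large $p$. Let $Y=(1+|S|+\Omega+|\G\phi|)^r$. As $|S|\le|S_t|+\Omega$, it follows that $\int Y^2m_t\le Cw$ for all $t$.

Next, for $p>d_g+d_h$,
$$|m_t^{1/p}-m_{t'}^{1/p}|^p\le(m_t+m_{t'})\big\{|\log(\tilde g_\theta^n/\tilde g_{\theta'}^n)|+|\log(\tilde h_\gamma^n/\tilde h_{\gamma'}^n)|\big\}^p.$$
By \eqref{fixed}, \eqref{incr} and the Cauchy--Schwarz inequality,
$$\int Y|m_t^{1/p}-m_{t'}^{1/p}|^p\le Cw(\sqrt n|t-t'|)^p.$$
Chaining under the measure $Y\,d\mu^{\otimes n}$, together with $\int Ym_{t_0}\le Cw$, gives $\int Y\sup_tm_t\le Cw$.

\paragraph{Part (b)}
The integrand is at least $e^{-\Omega}m_{t_0}$, and $m_{t_0}\ge\sqrt n\,w\,q^ne^{-|S|}$. Under $Q$, the mean of $S$ is at most $L\sqrt n$ in absolute value. By the Berry--Esseen theorem, $Q(|S|\le H)\ge2n^{-1/2}$ for a large constant $H$ and all large $n$. Part (a) gives $E_Q(\Omega;|S|\le H)\le Ce^Hn^{-1/2}$. So $Q(|S|\le H,\Omega\le H')\ge n^{-1/2}$ for a large constant $H'$, and the integral is at least $e^{-H-H'}w$.

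\paragraph{Part (c)}
Take $\phi=\operatorname{sign}(q-q')$, and let $\G'$ be centered under $Q'$. Then $|\G\phi-\G'\phi|=\sqrt n\|q-q'\|_1$. Hence
$$(1+\sqrt n\|q-q'\|_1)^r\min(m,m')\le2^r\{(1+|\G\phi|)^rm+(1+|\G'\phi|)^rm'\},$$
and part (a) applies to both terms.

\section{Proof of Lemma \ref{LemLimit}}\label{AppLimit}

\paragraph{Part (a)}
We adapt the Fourier proof of the local limit theorem in \cite[Chapter 10]{Br}. Let $\xi'=\xi-\sigma^{-2}\Cov_Q(\xi,l)\,l$, which has covariance $\Sigma$ and is uncorrelated with $l$. Replacing $\xi$ by $\xi'$ changes $W_n$ by $O(|S_n|/\sqrt n)$, so we may make this replacement. Then
$$\chi(y,\eta):=E_Qe^{iyl+i\eta^\top\xi'}=1-\sigma^2y^2/2-\eta^\top\Sigma\eta/2+o(y^2+|\eta|^2).$$
This expansion and A5(iii) give $|\chi(y,\eta/\sqrt n)|^n\le Ce^{-cny^2}$ for fixed $\eta$, bounded $y$ and large $n$. Let $\varphi$ be continuous and integrable with compactly supported Fourier transform. Fourier inversion, rescaling of $y$ by $\sqrt n$ and dominated convergence give
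$$\int\varphi(S_n)e^{i\eta^\top W_n}d\Qn\to e^{-\eta^\top\Sigma\eta/2}\int\varphi(s)\,ds.$$
Take $\varphi(s)=\varphi_0(s)e^{iy_0s}$, where $\varphi_0>0$ is a sum of two Fej\'er kernels without common zeros. L\'evy's continuity theorem gives weak convergence of the measures weighted by $\varphi_0$, and (a) follows.

\paragraph{Part (b)}
Expand the log-likelihood to second order, and replace the averaged Hessian by $E_Q\nabla^2\log g_0$. By A5(ii) and the law of large numbers, the maximal error is at most a sum of two terms, each depending on one half of the sample and tending to zero in $Q$-probability. Given either half, $Q(|S_n|\le H)\le Cn^{-1/2}$. So the error is $o_*(1)$.

The terms not involving $u'$ are $u^\top U_n-|u|^2/2$. By A5(ii), the others sum to at most $|u'|(|\G\nabla\log g_0|+C-c\sqrt n)$, where the gradient is now taken in all coordinates. Lemma \ref{LemBlock}(a) for the singleton block at $0$ shows that $n^{-1/2}\G\nabla\log g_0=o_*(1)$. So this sum is nonpositive outside an event whose indicator is $o_*(1)$.

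\paragraph{Part (c)}
Put $\bar m=\min(\sup_\Theta g_\theta^n,\sup_\Gamma h_\gamma^n)$. Let $A_L$ be the event that both suprema are attained within $L/\sqrt n$ of the origin. On $A_L^c$, a maximizing pair lies in a product $\Theta_i\times\Gamma_j$ that contains a point of norm greater than $L/\sqrt n$. Summing \eqref{std} over these products, and using Lemma \ref{LemBlock}(a) and A5(i), gives
\begin{equation}\label{far}
\int_{A_L^c}\bar m\le\delta_Le_n,\qquad\text{where }\delta_L\to0\text{ as }L\to\infty.
\end{equation}
On $\{|S_n|\le H\}$ we have $\bar m\ge e^{-n\rho-H}q^n$, so $\Qn(A_L^c,|S_n|\le H)\le e^H\delta_L$. On $A_L\cap\{|W_n|\le L\}$ we may maximize the expansions in (b). Letting $L\to\infty$ and using (a), we obtain
\begin{equation}\label{expand}
\log LR_n=S_n-\tau_I(W_n)+o_*(1).
\end{equation}

Now take the standard block at level $0$ on the two balls of radius $L/\sqrt n$, with base point $0$. It has $a,b\ge e^{-n\rho}$ and $a^{1-z}b^z\le Ce^{-n\rho}$, so $a\asymp b\asymp e^{-n\rho}$. On $A_L$ we therefore have $\bar m\le m$, $|S_n|\le|S|+C$ and $\sup_\Theta g_\theta^n\le Ce^\Omega g_0^n$. Let
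$$G_H=\{|S_n|\le H,\ \sup_\Theta g_\theta^n\le e^Hg_0^n\}.$$
Lemma \ref{LemBlock}(a) and \eqref{far} show that $\limsup_ne_n^{-1}\int_{G_H^c}\bar m\to0$ as $H\to\infty$. On $C_n$ we have $g_\theta^n\le e^{\sup|\psi|}\bar m$ for every $\theta$. Hence
\begin{equation}\label{tight}
\lim_{H\to\infty}\limsup_ne_n^{-1}\sup_\theta P_{g_\theta}(C_n\cap G_H^c)=0.
\end{equation}

Consider any sequence $\theta^{(n)}=(u_n,u_n')/\sqrt n$ in $\Theta$. If $|(u_n,u_n')|\to\infty$, then \eqref{union} with $x=-\sup|\psi|$ and A5(i) give $P_{g_{\theta^{(n)}}}(C_n)=o(e_n)$. Otherwise, pass to a subsequence along which $(u_n,u_n')$ converges, with $u_n\to u$. By \eqref{tilt} and (b),
$$e_n^{-1}P_{g_{\theta^{(n)}}}(C_n\cap G_H)\le\int_{C_n\cap\{|S_n|\le H\}}e^{-zS_n}\min\big(e^H,e^{u^\top U_n-|u|^2/2+o_*(1)}\big)\,d\Qn.$$
The integrand is bounded. By (a) and \eqref{expand}, the right side converges to
$$E\int_{-H}^H1\{s>\tau(W)\}\,e^{-zs}\min\big(e^H,e^{u^\top U-|u|^2/2}\big)\,ds.$$
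As $H\to\infty$, this increases to $z^{-1}E\exp\{u^\top U-|u|^2/2-z\tau(W)\}$. With \eqref{tight}, this gives the required bound on the upper limit.

For $\theta^{(n)}=(u,0)/\sqrt n$ there is equality in (b), so the same $\Qn$-integral is a lower bound for $e_n^{-1}P_{g_{\theta^{(n)}}}(C_n)$. As $u$ is arbitrary, the first limit in (c) follows. The second follows by exchanging the two families; ties do not matter, because $\{s=\tau(W)\}$ is null for the limiting measure.

\end{document}
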